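# Rotate and Round: Optimal Rotations Close the Gap Between Scalar and Vector Quantization of Wide Gaussian Matrices at High Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotations for quantizing language models are usually chosen to shrink outliers, and the rounding errors that follow are treated as uniform noise. We determine what is gained by choosing the rotation and the rounding together. Let $X$ be a $d\times N$ Gaussian matrix with $N\ge 2d$, whose independent entries have a standard deviation of $\sigma$ grid steps. Put $K=(N/d)\log(dN\sigma)$ and assume that $\sigma$ exceeds a fixed power of $K$. With probability $1-O(1/K)$, the least mean squared rounding error $D^*$ over all rotations satisfies
$$I(D^*)=\frac{d-1}{2N-d+1}\,\bigl(\log\sigma+O(\log K)\bigr),$$
where $I$ is an explicit rate function and the constants are absolute. It follows that for $d\log\log(dN\sigma)\ll N\ll d\log\sigma$, round-to-nearest after the best rotation is an asymptotically optimal vector quantizer, even among codes that may also rotate for free. The classical loss of $0.254$ bit per entry disappears, and we find the exact curve along which it returns when $N\asymp d\log\sigma$. The rotations are shown to exist but are not computed. For constant $N/d$ and $\sigma$ a large power of $d$, we prove that approaching the optimum is as hard as continuous LWE.

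## 1 Introduction

Post-training quantization lowers the cost of running a large language model by storing its weights and activations on a coarse grid. The format best suited to hardware is a uniform scalar grid. Its rounding errors are ordinarily uniform, with mean square $1/12$ in units of the step. At high rate this costs $\frac12\log_2(\pi e/6)\approx0.254$ bit per entry relative to the best vector quantizer, even with entropy coding [9]. Lattice and trellis codes recover part of the loss, at the price of a more elaborate decoder [23, 24].

A transformer has a second resource. The weight matrices that read from or write to a hidden space can all be rotated by one $R\in\mathrm{SO}(d)$ without changing the network [1, 15]. If we stack their $d$-dimensional weight vectors as the columns of $X\in\mathbb R^{d\times N}$, then we may quantize $RX$ in place of $X$, and $R$ need not be stored.

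ThinQuant, by Makni, Lucas and Mazumder [16], learns $R$ from a few hundred activations by minimizing a smooth measure of outliers. It quantizes the weights afterwards, and its authors pose efficient joint optimization of the two steps as an open direction. This raises two questions. How much can joint optimization gain, and can that gain be computed?

The intuition behind our answer is a count. When the entries of $X$ span about $\sigma$ grid steps, turning $R$ by $1/\sigma$ refreshes the rounding errors. The group has dimension $m=d(d-1)/2$, so it offers roughly $\sigma^m$ error patterns. If these patterns were independent, the best would be far better than a typical one. They are not independent: two rotations give related errors whenever they nearly differ by a rational isometry on some subspace. We prove that all such relations together cost only a factor $K^{O(1)}$ per degree of freedom, where $K=(N/d)\log(dN\sigma)$.

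Our **contributions** concern Gaussian matrices with $N\ge2d$. The first three assume $\sigma\ge K^{C_0}$ for an absolute constant $C_0$.

- **The error of the best rotation.** We give matching upper and lower bounds on the optimal rounding error, uniformly in the dimension (Theorem 1). A deterministic mean with outliers is allowed. The upper bound is attained within the usual range bound for a random rotation.
- **Rounding as optimal vector quantization.** For $N\gg d\log\log(dN\sigma)$ we find the limiting gap between round-to-nearest and the best code. It vanishes when $N\ll d\log\sigma$, and in that regime it also vanishes for any well-conditioned quadratic loss on the rows (Theorem 3).
- **Calibration through the quantizer.** We find the leading constant in the amount by which the minimized calibration error understates the error on fresh data (Corollary 4).
- **A computational barrier.** If continuous LWE is hard and $N,\sigma$ are polynomial in $d$, no polynomial-time method reaches error $1/(10d^2N^2)$. The optimum can be smaller than this by any power of $d$ (Theorem 5).

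## 2 Related work

**Rotation-based quantization.** QuIP [5] and QuaRot [1] use random rotations. DartQuant [20] and ThinQuant [16] learn them from outlier surrogates, while SpinQuant [15] trains through the quantizer. Alternating between rounding and rotating goes back at least to iterative quantization [10]. High-rate analyses of error feedback [14, 17] retain the scalar loss $\pi e/6$. Keung et al. [12] optimize a rotation jointly with error feedback, with the second moment of the rounding errors held fixed. We study how far the rotation can change that second moment.

**Symmetry and shaping.** He, Flamich and Hernández-Lobato [11] recover the $d(d-1)/2$ redundant parameters of a rotation by bits-back coding, and Koike-Akino [13] searches over symmetries to shorten a compressed model. The parameter saving is therefore known, and we grant it to the codes that we compare against. Our point is that the same freedom also supplies the shaping gain, with plain rounding. A truncated-Gaussian trade-off like ours is classical in signal shaping [8], and the heuristic above is that of the random energy model [7].

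**Lattices.** Boshernitzan [3] showed that every sufficiently large dilate of a finite planar set can be rotated close to $\mathbb Z^2$. We need quantitative estimates that are uniform in $d$. Our main tools are the reverse Minkowski theorem of Regev and Stephens-Davidowitz [18], the densest-sublattice construction of Stuhler [22], and the short vectors of Bombieri and Vaaler [2]. The hardness proof adapts the familiar duality between LWE and short kernel vectors to continuous LWE [4].

## 3 Method

We measure all quantities in grid steps. Write $\lfloor Y\rceil$ for entrywise rounding and $\|Y\|_\infty$ for the largest absolute entry. With $n=dN$, define
$$D(Y)=\frac1n\|Y-\lfloor Y\rceil\|_F^2,\qquad D^*=\min_{R\in\mathrm{SO}(d)}D(RX).$$
Our data model is $X=X_0+\sigma G$, where $\sigma\ge1$ and $G$ has independent standard normal entries. The matrix $X_0$ is deterministic, with columns of norm at most $\sigma\sqrt d$, so it may contain outliers $\sqrt d$ times larger than a typical entry. Put
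$$m=\frac{d(d-1)}2,\qquad \rho=\frac m{n-m}=\frac{d-1}{2N-d+1},\qquad K=\frac Nd\log(n\sigma).$$
Logarithms are natural, and $C,C_0,C_1,\dots$ are absolute constants. Our standing assumption is
$$d\ge2,\qquad N\ge2d,\qquad \sigma\ge K^{C_0},\tag{1}$$
where $C_0$ is large and is chosen after the other constants.

### 3.1 The error of the best rotation

The probability that $n$ independent uniform errors have mean square at most $D$ decays at the exponential rate
$$I(D)=\sup_{\lambda\ge0}\Bigl\{-\lambda D-\log\int_{-1/2}^{1/2}e^{-\lambda u^2}\,du\Bigr\}.\tag{2}$$
This function decreases from $\infty$ to $0$ on $(0,1/12]$, and $I^{-1}$ denotes its inverse there.

**Theorem 1 (Optimal rounding error).** *Assume (1). With probability at least $1-C/K$,*
$$\bigl|I(D^*)-\rho\log\sigma\bigr|\le C\rho\log K.\tag{3}$$
*On the same event, some rotation $R$ satisfies (3) with $D(RX)$ in place of $D^*$ and also has*
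$$\|RX\|_\infty\le\sigma\sqrt{8\log(nK)}.\tag{4}$$

By (4), the theorem also holds on a finite grid with $b=\log_2\sigma+O(\log K)$ bits, and no entry is clipped. When $N/d$ is polylogarithmic in $n$, assumption (1) can be met with $O(\log\log n)$ bits.

The proof is in Appendix A. The lower bound on $D^*$ is a union bound. The upper bound comes from a more general statement.

### 3.2 Steering the rounding errors

A rotation can push every row of errors close to any prescribed set of sufficient volume, whatever its shape.

**Theorem 2 (Error steering).** *Assume (1), and put $j=\rho(\log\sigma-C_1\log K)$. Let $S\subset[-\frac12,\frac12)^N$ be a fixed Borel set of volume at least $e^{-Nj}$. With probability at least $1-C/K$, there are a rotation $R$ satisfying (4), an integer matrix $Q$, and a matrix $E$ with all rows in $S$, such that*
$$\|RX-Q-E\|_F\le\sqrt n\,e^{-j}/K.$$

The proof, in Appendix B, bounds the second moment of the Haar measure of successful rotations. For a pair of rotations, the Fourier coefficients of the joint error law define a quadratic form on $\mathbb Z^{2d}$. We isolate its densest sublattice, of rank $k$ say. The reverse Minkowski theorem shows that, once $k$ of the $2d$ error rows are deleted, the others are almost exactly uniform. A duality argument shows that the sublattice is the graph of an isometry. This lets us bound the probability that a given sublattice occurs and then sum over all of them.

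## 4 Consequences

### 4.1 Rounding versus vector quantization

Take $X_0=0$, and consider a sequence of problems that satisfy (1) and
$$\frac{N}{d\log\log(n\sigma)}\to\infty,\qquad \rho\log\sigma\to\kappa\in[0,\infty].\tag{5}$$
The first condition is equivalent to $\rho\log K\to0$. Call a fixed finite set $\mathcal C\subset\mathbb R^{d\times N}$ an *admissible code* if
$$\log|\mathcal C|\le\tfrac n2\log(2\pi e\sigma^2)+o(n).$$
Rounding uses such a code. Indeed, with high probability every $\lfloor RX\rceil$ is an integer point in a ball of radius $(1+o(1))\sigma\sqrt n$, and a volume bound counts these points.

We let every code use a free rotation. We also allow a weighted error $\|E\|_H^2=\operatorname{tr}(EHE^{\mathsf T})$, where $H$ is a deterministic positive definite $N\times N$ matrix with determinant one and bounded condition number. This has the form of the layerwise loss of a matrix whose output is rotated. Define
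$$D_{\rm VQ}=\frac{\sigma^{-2\rho}}{2\pi e},\qquad \Delta(D)=I(D)+\tfrac12\log(2\pi eD).$$

**Theorem 3 (The space-filling gap).** *Let $X_0=0$, and assume (1) and (5). The following hold with probability tending to one.*

1. *Any given sequence of admissible codes satisfies*
$$\min_{R\in \mathrm{SO}(d),\,Q\in\mathcal C}\ \tfrac1n\|RX-Q\|_H^2\ge(1-o(1))D_{\rm VQ}.$$
*When $H$ is the identity, some admissible codes attain this bound.*
2. *$\frac12\log(D^*/D_{\rm VQ})=\Delta(I^{-1}(\kappa))+o(1)$, where the limit is read as $0$ for $\kappa=\infty$.*
3. *If $\kappa=\infty$, some rotation satisfies $\frac1n\|RX-\lfloor RX\rceil\|_H^2\le(1+o(1))D_{\rm VQ}$.*

The proof is in Appendix C. The limit in part 2 is the gap in nats per entry, and it decreases strictly with $\kappa$. At $\kappa=0$ it equals the classical $0.254$ bit. Numerically, it is about $0.11$ bit at $\kappa=0.04$ and below $0.01$ bit at $\kappa=0.34$. When $\kappa=\infty$, neither error feedback nor a lattice or trellis code improves asymptotically on plain rounding after the right rotation.

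### 4.2 Calibration through the quantizer

Now let the columns of $X$ be calibration activations. A fresh activation from the same model has expected rounding error $1/12+O(e^{-\sigma^2})$ per entry under any rotation learned from $X$, by (7) below. The improvement seen on the calibration set therefore does not carry over.

**Corollary 4 (Calibration bias).** *If $\log K=o(\log\sigma)$ and $N/(d\log\sigma)\to\infty$, then with probability tending to one,*
$$1-12D^*=(1+o(1))\sqrt{\frac{4(d-1)\log\sigma}{5N}}.$$

*Proof.* Theorem 1 gives $I(D^*)=(1+o(1))(d-1)\log\sigma/(2N)$, which tends to zero. Lemma 6 gives $I(D)=(\frac58+o(1))(1-12D)^2$ as $D\uparrow1/12$. ∎

In this regime, a relative bias of $\varepsilon$ requires about $\frac45(d-1)\varepsilon^{-2}\log\sigma$ activations. This supports using a smooth surrogate, as ThinQuant does, when the calibration set is small.

### 4.3 The cost of finding the rotation

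A continuous LWE sample in dimension $h$ is a pair $(y,z)$ with
$$y\sim\mathcal N(0,\mathrm{Id}_h/2\pi),\qquad z=\gamma\langle y,w\rangle+e\bmod1.$$
Here $w$ is a hidden random unit vector shared by all samples, and $e\sim\mathcal N(0,\beta^2/2\pi)$. The task is to distinguish such samples from null samples, in which $z$ is uniform and independent of $y$.

Suppose that $\gamma\ge2\sqrt h$, $0<\beta<1$, and $\gamma/\beta$ is polynomially bounded. Bruna, Regev, Song and Tang [4] show that an efficient distinguisher then gives an efficient quantum algorithm for worst-case GapSVP within polynomial factors. As in their work, we suppress numerical precision.

**Theorem 5 (Hardness of joint optimization).** *Let $N\ge2d$ and $\sigma\ge1$ be polynomially bounded in $d$. Suppose that a polynomial-time algorithm, given $X=\sigma G$, finds a rotation with $D(RX)\le1/(10n^2)$ with probability at least $1/2$. Then continuous LWE with $h=d-1$, $\gamma=2\sqrt d$ and $\beta=1/(\sigma n^2)$ has a polynomial-time distinguisher of advantage $1/2-o(1)$.*

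The proof is in Appendix D. For comparison, take $N=\alpha d$ and $\sigma=d^c$, with constants $\alpha\ge2$ and $c>0$. Theorem 1 gives $D^*=d^{-2c/(2\alpha-1)+o(1)}$, while the barrier stays at order $d^{-4}$ for every $c$.

## 5 Conclusions and Limitations

A rotation controls the rounding errors as well as the range. For wide Gaussian matrices at high rate, we have determined how far this control extends. When $d\log\log(n\sigma)\ll N\ll d\log\sigma$, it makes a uniform scalar grid asymptotically as good as any vector quantizer.

**Limitations.** The data must have an independent Gaussian component. We have not optimized the constants or run experiments, so the theorems give no numerical guarantee at four bits. For $N\asymp d$, Theorem 1 determines $D^*$ only up to polylogarithmic factors. Theorem 3 compares rates after lossless coding of the integers, and its weight matrix acts on the unrotated side. Theorem 5 excludes only polynomially small errors. Whether an efficient algorithm can obtain the constant-factor gains at finite $\kappa$ remains open.

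## A Proof of Theorem 1

Under (1), $K$ is large, and
$$\frac d{4N}\le\rho\le\min\Bigl(\frac13,\frac dN\Bigr),\qquad \frac1K\le4\rho,\qquad \frac nK\le4m,\qquad \log(n\sigma)\le\frac K2.\tag{6}$$
By Poisson summation, a normal variable of variance $\sigma^2$, reduced modulo one, has density within $3e^{-\sigma^2}$ of $1$. For fixed $R$ the entries of $RX$ are independent variables of this kind. Hence
$$\text{any $p\le n$ entries of }RX\bmod1\text{ have joint density }1+O(pe^{-\sigma^2}).\tag{7}$$
In particular, this density is $1+O(1/K)$ and at most $2$.

**Lemma 6.** *The function $\Delta$ is strictly increasing on $(0,\infty)$, and $\Delta(0+)=0$. Consequently, for $D>0$ and $x\ge0$,*
$$e^{-I(D)}\le5\sqrt D,\qquad I\bigl((1+x)^2D\bigr)\ge I(D)-x.\tag{8}$$
*Also, $I(D)=(\frac58+o(1))(1-12D)^2$ as $D\uparrow1/12$.*

*Proof.* For $D\ge1/12$ we have $I(D)=0$. For $D<1/12$, the supremum in (2) is attained at the $\lambda>0$ for which the density proportional to $e^{-\lambda u^2}$ on $[-\frac12,\frac12]$ has second moment $D$. Moreover, $I'(D)=-\lambda$. Truncating a Gaussian lowers its variance, so $D<1/(2\lambda)$ and $\Delta'(D)=1/(2D)-\lambda>0$.

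As $D\to0$, we have $\lambda\to\infty$ and $2\lambda D\to1$, and the integral in (2) is $(1+o(1))\sqrt{\pi/\lambda}$. Thus $\Delta(0+)=0$. Positivity and monotonicity of $\Delta$ give (8).

Finally, $u^2$ has variance $1/180$ for uniform $u$. So $I$ and $I'$ vanish at $1/12$, and the left second derivative there is $180$. ∎

**Lemma 7.** *Let $0<D\le1/12$, and let $e^{-a}$ be the volume of $\{y\in[-\frac12,\frac12)^N:\|y\|_2^2\le ND\}$. Then $a\le NI(D)+1+\log(1+a)$.*

*Proof.* Let $y$ be uniform on the cube, and put $V(z)=\Pr[\|y\|_2^2\le z]$. By Prékopa's theorem, $V$ is log-concave. Since $V(ND)<1$, the function $\log V$ has a supergradient $\lambda>0$ at $ND$. Hence $V(z)\le\min(1,e^{\lambda(z-z_1)})$, where $z_1=ND+a/\lambda$. For $\nu=\lambda a/(1+a)$,
$$\mathbb E\,e^{-\nu\|y\|_2^2}=\nu\int e^{-\nu z}V(z)\,dz\le\frac{\lambda}{\lambda-\nu}e^{-\nu z_1}=(1+a)e^{-\nu z_1}.$$
Using $\nu$ in (2) gives $NI(D)\ge a^2/(1+a)-\log(1+a)$, which implies the claim. ∎

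**Upper bound on the error.** Let $j$ be as in Theorem 2, and choose $D$ with $I(D)=j-C_2\rho\log K$. This value is positive when $C_0$ is large. Let $S$ be the set in Lemma 7.

By (6), $NI(D)\le dK$, so $a\le CdK$. Since $N\rho\ge d/4$, a large enough $C_2$ gives $1+\log(1+a)\le C_2N\rho\log K$. Hence $a\le Nj$, and Theorem 2 applies. With probability $1-O(1/K)$ it gives a rotation that satisfies (4) and
$$\sqrt{D(RX)}\le\sqrt D+e^{-j}/K\le(1+5/K)\sqrt D.$$
By (8) and (6),
$$I(D^*)\ge I(D(RX))\ge I(D)-5/K\ge\rho(\log\sigma-C\log K).$$

**Lower bound on the error.** Every rotation is $e^A$ for a skew-symmetric $A$ of operator norm at most $\pi$, and the exponential is $1$-Lipschitz on skew-symmetric matrices. So $\mathrm{SO}(d)$ has an $\varepsilon$-net in operator norm of size at most $(1+2\pi/\varepsilon)^m$.

Put
$$j_+=\rho(\log\sigma+C_3\log K),\qquad D_+=I^{-1}(j_+),\qquad \varepsilon=\frac{\sqrt{D_+}}{\sigma K^2}.$$
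By (8), the logarithm of the size of the net is at most $m(\log\sigma+j_++C\log K)$.

Markov's inequality gives $\|X\|_F\le K\sigma\sqrt n$ with probability at least $1-2/K^2$. On this event, $D^*\le D_+$ implies $D(\widehat RX)\le(1+1/K)^2D_+$ for some net point $\widehat R$. For each fixed $\widehat R$, the latter has probability at most $2e^{-nj_++n/K}$, by (7), the Chernoff bound and (8). Since $(n-m)j_+=m(\log\sigma+C_3\log K)$, the union bound is at most
$$2\exp\bigl(-m(C_3-C)\log K+4m\bigr)\le1/K$$
for large $C_3$. Thus $I(D^*)\le j_+$ with probability $1-O(1/K)$. ∎

## B Proof of Theorem 2

### B.1 Lattice tools

For a lattice $\Lambda$ in a Euclidean space, let $|\Lambda|$ be its covolume within its span, with $|\{0\}|=1$. Let $\Lambda^*$ be its dual, and put $\theta(\Lambda)=\sum_{y\in\Lambda}e^{-\pi\|y\|^2}$. A sublattice is *primitive* if it contains every lattice point in its span. We use four standard facts:

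- $|\Lambda\cap\Lambda'|\,|\Lambda+\Lambda'|\le|\Lambda|\,|\Lambda'|$ for sublattices of a common lattice.
- If $\Lambda'$ is primitive in $\Lambda$, its annihilator in $\Lambda^*$ has covolume $|\Lambda'|/|\Lambda|$.
- $\theta(\Lambda)=|\Lambda|^{-1}\theta(\Lambda^*)$.
- The Gaussian sum over a translate of $\Lambda$ is at most $\theta(\Lambda)$.

**Reverse Minkowski theorem [18].** *If $\Lambda$ has rank at most $h$ and all its sublattices have covolume at least one, then $\theta(t_0\Lambda)\le3/2$ for $t_0=10(\log_2h+2)$.*

From now on, take $h=2d$, $t=t_0K$ and $\delta=2^{-K^2}$. Then $t\le CK^2$ and $N\delta\le1/K$.

For a positive definite quadratic form $\Phi$ on $\mathbb R^{2d}$, write $|\Lambda|_\Phi$ for covolume in the metric $\Phi$. Call $\Lambda\subset\mathbb Z^{2d}$ *densest* if it minimizes $t^{-\operatorname{rank}\Lambda}|\Lambda|_\Phi$. A minimizer exists, because covolumes are lengths of vectors in exterior powers of the lattice. It is primitive, and comparison with $\{0\}$ gives $|\Lambda|_\Phi\le t^{\operatorname{rank}\Lambda}$.

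**Lemma 8.** *Let $\Lambda$ be densest, of rank $k$. There is a set $\mathcal I$ of $2d-k$ coordinates such that*
$$\sum_{w\in\mathbb Z^{\mathcal I}}e^{-\pi\Phi(w)}\le1+\delta.$$
*Moreover,*
$$\sum_{w\in\mathbb Z^{2d}}e^{-\pi\Phi(w)}\le(1+\delta)\frac{(2t_0t)^k}{|\Lambda|_\Phi}.$$

*Proof.* Work in the metric $\Phi$. Let $M$ be the projection of $\mathbb Z^{2d}$ onto the orthogonal complement of $\Lambda$. A rank-$i$ sublattice of $M$ has covolume $|\Lambda'|/|\Lambda|$, where $\Lambda'$ is its preimage. By minimality this is at least $t^i$. The reverse Minkowski theorem, applied to $M/t$, gives
$$\sum_{y\in M\setminus\{0\}}e^{-\pi\|y\|^2/K^2}\le\tfrac12.$$
Raising both sides to the power $K^2$ shows that $\theta(M)\le1+\delta$.

Choose $\mathcal I$ so that $\mathbb R^{\mathcal I}$ is a linear complement of the span of $\Lambda$. The projection is injective on $\mathbb Z^{\mathcal I}$ and does not increase lengths. This proves the first bound.

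Summing over cosets of $\Lambda$ bounds the full sum by $\theta(M)\theta(\Lambda)$. This settles the case $k=0$, so suppose $k\ge1$. A primitive rank-$i$ sublattice of $\Lambda^*$ is the annihilator of a primitive rank-$(k-i)$ sublattice of $\Lambda$. By minimality its covolume is at least $t^{-i}$. The reverse Minkowski theorem therefore applies to $t\Lambda^*$, and
$$\theta(\Lambda)\le\theta\Bigl(\frac{\Lambda}{t_0t}\Bigr)=\frac{(t_0t)^k}{|\Lambda|}\,\theta(t_0t\Lambda^*)\le\frac{(2t_0t)^k}{|\Lambda|}.\qquad∎$$

**Lemma 9.** *For $T\ge1$, the primitive rank-$k$ sublattices of $\mathbb Z^{2d}$ with Euclidean covolume at most $T$ satisfy*
$$\sum_\Lambda|\Lambda|^{-2d}\le\bigl(6^{2d}(1+\log T)\bigr)^k.$$

*Proof.* Each such $\Lambda$ contains independent vectors $b_1,\dots,b_k$ with $\prod_i\|b_i\|_\infty\le|\Lambda|$ [2]. These vectors determine $\Lambda$, since it is primitive. At most $4d(3r)^{2d-1}$ integer vectors have sup norm exactly $r$. The sum is therefore at most
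$$\Bigl(\sum_{1\le r\le T}4d\,(3r)^{2d-1}r^{-2d}\Bigr)^k,$$
which gives the claim. ∎

### B.2 The form attached to a rotation

Put $\tau=e^{-j}/K^2$. For $R\in\mathrm{SO}(d)$ and $z,z'\in\mathbb R^d$, define
$$\Phi_R(z,z')=2\pi\bigl(\sigma^2\|z+Rz'\|^2+\tau^2\|z\|^2+\tau^2\|z'\|^2\bigr).$$
Write $|\Lambda|_R$ for covolume in this metric. From here on, $|\Lambda|$ denotes Euclidean covolume. Let $J=\operatorname{diag}(\mathrm{Id}_d,-\mathrm{Id}_d)$, and call $\Lambda$ *isotropic* if $w^{\mathsf T}Jw'=0$ for all $w,w'\in\Lambda$. An isotropic lattice has rank at most $d$.

**Lemma 10.** *Every densest sublattice for $\Phi_R$ is isotropic.*

*Proof.* The matrix of $\Phi_R$ is $A=2\pi(\tau^2\mathrm{Id}+2\sigma^2P)$, where
$$P=\frac12\begin{pmatrix}\mathrm{Id}&R\\R^{\mathsf T}&\mathrm{Id}\end{pmatrix}$$
is a projection of rank $d$ with $JPJ=\mathrm{Id}-P$. Define $\mu>0$ by $\mu^4=4\pi^2\tau^2(\tau^2+2\sigma^2)$. Then $JAJ=\mu^4A^{-1}$ and $\det A=\mu^{4d}$. By (1) and (6),
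$$\mu^2\ge\sigma\tau\ge\sigma^{2/3}/K^2>t^2.$$

For primitive $\Lambda$ of rank $k$, let $\Lambda^J$ consist of the integer vectors $w$ with $w^{\mathsf T}Jw'=0$ for all $w'\in\Lambda$. Then $J\Lambda^J$ is the annihilator of $\Lambda$, so its covolume in the dual metric $A^{-1}$ is $\mu^{-2d}|\Lambda|_R$. Its rank is $2d-k$, and therefore
$$|\Lambda^J|_R=\mu^{2d-2k}|\Lambda|_R.\tag{9}$$

Now let $\Lambda$ be densest, and let $\Lambda_0=\Lambda\cap\Lambda^J$ have rank $k_0$. The lattice $\Lambda+\Lambda^J$ has finite index in $\Lambda_0^J$. Hence $|\Lambda_0|_R|\Lambda_0^J|_R\le|\Lambda|_R|\Lambda^J|_R$. Applying (9) to both sides gives
$$t^{-k_0}|\Lambda_0|_R\le(t/\mu)^{k-k_0}\,t^{-k}|\Lambda|_R.$$
Since $t<\mu$, minimality forces $k_0=k$. ∎

**Lemma 11.** *If $\Lambda$ is isotropic of rank $k$ and $R$ is Haar distributed, then*
$$\mathbb E_R\,|\Lambda|_R^{-2d}\le|\Lambda|^{-2d}\,\tau^{-2dk}\,(5\tau/\sigma)^{k(d-1)/2}.$$

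*Proof.* By isotropy, an orthonormal basis of the span of $\Lambda$ has the form $(u_i,u_i')/\sqrt2$, where $(u_i)$ and $(u_i')$ are orthonormal systems in $\mathbb R^d$. Let $W$ have columns $u_i+Ru_i'$, and put $\eta=\sqrt2\,\tau/\sigma$. Then
$$|\Lambda|_R^2=|\Lambda|^2(2\pi\tau^2)^k\det\bigl(\mathrm{Id}+W^{\mathsf T}W/\eta^2\bigr).$$
For a standard Gaussian $k\times2d$ matrix $\Omega$,
$$\det\bigl(\mathrm{Id}+W^{\mathsf T}W/\eta^2\bigr)^{-d}=\mathbb E_\Omega\exp\bigl(-\|W\Omega\|_F^2/2\eta^2\bigr).\tag{10}$$

Fix $\Omega$, with singular values $s_1\ge\dots\ge s_k$. After changing the basis by its left singular vectors, we have $\|W\Omega\|_F^2=\sum_is_i^2\|u_i+Ru_i'\|^2$.

For $i<d$, given $Ru_1',\dots,Ru_{i-1}'$, the vector $Ru_i'$ is uniform on a unit sphere of dimension $p=d-i$. A ball of radius $x$ meets this sphere within a cap of chordal radius $2x$, which has measure at most $(2x)^p$. If $\zeta$ is an independent standard exponential variable, the conditional expectation of the $i$th factor is thus
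$$\Pr\Bigl[\|u_i+Ru_i'\|\le\frac{\eta\sqrt{2\zeta}}{s_i}\Bigr]\le\Bigl(\frac{2\sqrt2\,\eta}{s_i}\Bigr)^p\Gamma\Bigl(1+\frac p2\Bigr)\le\Bigl(\frac{3\eta\sqrt d}{s_i}\Bigr)^p.$$
For $i=d$ the factor is at most one. The average over $R$ is therefore at most $\prod_{i\le k}(3\eta\sqrt d/s_i)^{d-i}$.

Let $h_i$ be the distance from row $i$ of $\Omega$ to the span of the earlier rows. These are independent $\chi_{2d-i+1}$ variables, and $s_1\cdots s_i\ge h_1\cdots h_i$ for every $i$. The exponents $d-i$ are nonnegative and decreasing, so $\prod_is_i^{d-i}\ge\prod_ih_i^{d-i}$. With $p=d-i$,
$$\mathbb E\,h_i^{-p}=2^{-p/2}\frac{\Gamma(\frac{d+1}2)}{\Gamma(\frac{d+1+p}2)}\le d^{-p/2},$$
where we used $\Gamma(x+y)\ge(x-\frac12)^y\,\Gamma(x)$.

The mean of (10) is thus at most $(3\eta)^{kd-k(k+1)/2}$. To finish, note that $3\eta\le5\tau/\sigma\le1$ and $kd-k(k+1)/2\ge k(d-1)/2$. ∎

### B.3 The second moment

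Let $v\ge e^{-Nj}$ be the volume of $S$. Draw a Haar rotation $R$ and a standard Gaussian matrix $G'$, independently of each other and of $X$. Let $\mathcal E$ be the event that every row of $RX+\tau G'$ lies in $S+\mathbb Z^N$, and put $Z=\Pr[\mathcal E\mid X]$. By (7),
$$\mathbb EZ=(1+O(1/K))\,v^d.$$

Take two independent copies $(R_1,G_1')$ and $(R_2,G_2')$ of $(R,G')$, with the same $X$. Given $R_1$ and $R_2$, let $q$ be the probability that both copies satisfy $\mathcal E$. Then $\mathbb EZ^2=\mathbb Eq$.

Stack the two matrices $R_iX+\tau G_i'$ and reduce them modulo one. Given the rotations, the $N$ columns are independent. The Fourier coefficient of each column at $w\in\mathbb Z^{2d}$ has modulus $e^{-\pi\Phi_R(w)}$, where now $R=R_1R_2^{\mathsf T}$, which is again Haar distributed. A density on a torus is at most the sum of the moduli of its Fourier coefficients.

Let $\Lambda$ be densest for $\Phi_R$, of rank $k$. We apply the first bound of Lemma 8 to the rows in $\mathcal I$, and the second to all rows. This gives
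$$q\le(1+\delta)^Nv^{2d-k},\qquad q\le(1+\delta)^Nv^{2d}\Bigl(\frac{(2t_0t)^k}{|\Lambda|_R}\Bigr)^N.$$
Since $N\ge2d$, we may take the geometric mean of these bounds with weights $1-2d/N$ and $2d/N$:
$$\frac q{v^{2d}}\le(1+\delta)^N\,e^{k(N-2d)j}\,(2t_0t)^{2dk}\,|\Lambda|_R^{-2d}.\tag{11}$$

By Lemma 10, $\Lambda$ is isotropic. Also, $\tau^k|\Lambda|\le|\Lambda|_R\le t^k$. We may therefore bound the right side of (11) by its sum over all $0\le k\le d$ and all primitive isotropic lattices of rank $k$ with $|\Lambda|\le(t/\tau)^k$. This family does not depend on $R$. Lemmas 11 and 9 give
$$\frac{\mathbb EZ^2}{v^{2d}}\le(1+\delta)^N\sum_{k=0}^d\omega^k,$$
where
$$\omega=e^{(N-2d)j}\Bigl(\frac{12t_0t}{\tau}\Bigr)^{2d}\Bigl(\frac{5\tau}\sigma\Bigr)^{(d-1)/2}\Bigl(1+d\log\frac t\tau\Bigr).$$
Now $\log(1/\tau)=j+2\log K$ and $0<j\le K$. Also, $(N-\frac{d-1}2)\rho=\frac{d-1}2$. Hence
$$\begin{aligned}\log\omega&\le\Bigl(N-\frac{d-1}2\Bigr)j-\frac{d-1}2\log\sigma+Cd\log K\\&=\Bigl(Cd-C_1\frac{d-1}2\Bigr)\log K,\end{aligned}$$
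with $C$ independent of $C_1$. Choose $C_1$ so that $\omega\le1/K$. Then $\mathbb EZ^2\le(1+O(1/K))v^{2d}$, and Chebyshev's inequality gives
$$\Pr[Z\le v^d/2]=O(1/K).\tag{12}$$

### B.4 Controlling the noise and the range

Put $\lambda=\sqrt{2\log(nK)}$. Let $\mathcal B$ be the union of the three events
$$\|G'\|_F>K\sqrt n,\qquad\|RX_0\|_\infty>\lambda\sigma,\qquad\|RG\|_\infty>\lambda.$$

The first two depend only on $(R,G')$. By Markov's inequality and the spherical cap bound [6], their probabilities are at most $K^{-2}$ and $2ne^{-\lambda^2/2}=2/K$. Given $(R,G')$, the event $\mathcal E$ has probability at most $2v^d$, by (7).

For the third event, condition on $(R,G')$ and fix one entry. The part of the $\mathcal N(0,\sigma^2)$ density outside $[-\lambda\sigma,\lambda\sigma]$ sums to at most $2e^{-\lambda^2/2}$ over any translate of $\mathbb Z$. The other entries are independent of this one, and their joint density modulo one is at most $2$. So the probability that this entry is too large and $\mathcal E$ holds is at most $4v^d/(nK)$.

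Altogether, $\Pr[\mathcal E\cap\mathcal B]=O(v^d/K)$. By Markov's inequality and (12), with probability $1-O(1/K)$ over $X$,
$$\Pr[\mathcal E\cap\mathcal B\mid X]<v^d/2<\Pr[\mathcal E\mid X].$$
For such $X$, choose $(R,G')$ in $\mathcal E\setminus\mathcal B$. Then (4) holds, and $RX+\tau G'=Q+E$ with $Q$ integral and all rows of $E$ in $S$. Finally, $\|\tau G'\|_F\le\sqrt n\,e^{-j}/K$. ∎

## C Proof of Theorem 3

Under (5), the quantities $N$, $K$ and $\sigma$ tend to infinity, and $m\log K=o(n)$. We also use the identities $m(1+\rho)=n\rho$ and $(n-m)(1+\rho)=n$.

**Part 1.** Fix $x\in(0,1)$ and put $D'=(1-x)D_{\rm VQ}$. Take the net from Appendix A with $\varepsilon=\sqrt{D'}/(\sigma K^2)$. The logarithm of its size is at most $n\rho\log\sigma+o(n)$.

With probability tending to one, $\|X\|_F^2=(1+o(1))\sigma^2n$. On this shell the density of $X$ is at most $(2\pi e\sigma^2)^{-n/2}e^{o(n)}$. Suppose that $X$ lies on the shell and has distortion at most $D'$. Then
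$$\|X-\widehat R^{\mathsf T}Q\|_H\le(1+o(1))\sqrt{nD'}$$
for some net point $\widehat R$ and some $Q\in\mathcal C$. Each of these ellipsoids has volume at most $(2\pi eD')^{n/2}e^{o(n)}$, since $\det H=1$. The union bound is therefore at most $(1-x)^{n/2}e^{o(n)}$, which tends to zero.

For attainment, rotate the first $d$ columns of $X$ into upper triangular form. Then $RX$ lies in a ball of radius $(1+o(1))\sigma\sqrt n$ in a fixed subspace of dimension $p=n-m$. By Rogers [19], a ball of radius $r>1$ in dimension $p\ge9$ can be covered by $Cp^{5/2}r^p$ unit balls. A cover by balls of radius $\sqrt{nD_{\rm VQ}}$ thus has log-size at most
$$(n-m)\bigl((1+\rho)\log\sigma+\tfrac12\log2\pi e\bigr)+o(n)\le\tfrac n2\log(2\pi e\sigma^2)+o(n).$$
Its centers form an admissible code.

**Part 2.** By the definition of $\Delta$,
$$\tfrac12\log(D^*/D_{\rm VQ})=\Delta(D^*)-I(D^*)+\rho\log\sigma.$$
Theorem 1 gives $I(D^*)>0$ and $I(D^*)=\rho\log\sigma+o(1)$. The claim follows from continuity and, for $\kappa=\infty$, from $\Delta(0+)=0$.

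**Part 3.** Fix $x\in(0,1)$ and put $D=e^{2x}D_{\rm VQ}$, which tends to zero. Let
$$S=\bigl\{y:\ \|y\|_\infty\le\tfrac14,\ \ |y^{\mathsf T}Hy-ND|\le xND\bigr\},$$
and draw $y\sim\mathcal N(0,DH^{-1})$. Šidák's inequality [21] gives
$$\Pr[\|y\|_\infty\le\tfrac14]\ge\prod_i\Pr[|y_i|\le\tfrac14]=e^{-o(N)}.$$
The second condition in $S$ fails with probability at most $2e^{-x^2N/8}$. Hence $\Pr[y\in S]\ge e^{-o(N)}$. On $S$, the density of $y$ is at most $(2\pi eD)^{-N/2}e^{xN/2}$. Since $j=\rho\log\sigma-o(1)$, we eventually have
$$\operatorname{vol}S\ge\exp\bigl(N(-\rho\log\sigma+x/2-o(1))\bigr)\ge e^{-Nj}.$$

Theorem 2 now gives $RX=Q+E+E'$ with
$$\|E\|_\infty\le\tfrac14,\qquad\|E\|_H^2\le(1+x)nD,\qquad\|E'\|_F=o(\sqrt{nD}).$$
An entry of $\lfloor E+E'\rceil$ can be nonzero only where $|E'_{il}|\ge\frac14$, and there it has absolute value at most $4|E'_{il}|$. So $RX-\lfloor RX\rceil$ differs from $E$ by at most $5\|E'\|_F$ in Frobenius norm. As $H$ is bounded, the weighted error per entry is at most $(1+x+o(1))e^{2x}D_{\rm VQ}$. Since $x$ is arbitrary, the claim follows. ∎

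## D Proof of Theorem 5

Collect $N$ samples into $Y\in\mathbb R^{N\times(d-1)}$ and $z\in(\mathbb R/\mathbb Z)^N$. Put $\xi=\sqrt{\pi/(16dn)}$. The distinguisher proceeds as follows.

1. Lift each $z_i$ to $\tilde z_i\in z_i+\mathbb Z$, with probability proportional to $e^{-\pi\tilde z_i^2/\gamma^2}$.
2. Let $V$ be the orthogonal complement of $\tilde z$ and the columns of $Y$. Its dimension is $N-d\ge d$. Draw $B\in\mathbb R^{d\times N}$ whose rows form a uniformly random orthonormal frame in $V$.
3. Draw independent standard Gaussian $d\times N$ matrices $G_1$ and $G_2$, and set
$$X_1=\sqrt{\sigma^2-\xi^2}\,(G_1G_1^{\mathsf T})^{1/2}B,\qquad X=X_1+\xi G_2.$$
4. Run the algorithm on $X$. Accept if it returns a rotation with $D(RX)\le1/(10n^2)$.

**Null samples.** Here $\tilde z$ is independent of $Y$. By Poisson summation, its law is within total variation $O(Ne^{-\pi\gamma^2})=o(1)$ of a spherical Gaussian. Up to this error, $B$ is a uniformly random frame in $\mathbb R^N$. The polar decomposition of a Gaussian matrix then shows that $X$ has the law of $\sigma G$. We accept with probability at least $1/2-o(1)$.

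**Continuous LWE samples.** Here $\tilde z=\gamma Yw+e+k$ for some $k\in\mathbb Z^N$. Given $w$, the entries $k_i$ are independent and identically distributed. Given the samples, each $\tilde z_i$ has mean $o(1)$ and second moment $(1+o(1))\gamma^2/2\pi$. Hence $\mathbb Ek_i^2=(1+o(1))\gamma^2/\pi$, and also $\mathbb Ek_i^4=O(\gamma^4)$. With probability $1-o(1)$, it follows that
$$\|k\|_2^2=(1+o(1))\,4n/\pi.$$

Since $X_1\tilde z=0$ and $X_1Y=0$, we have $X_1k=-X_1e$. With probability $1-o(1)$, its norm is at most $2\sigma\sqrt n\cdot\beta\sqrt N=o(1)$. The matrix $G_2$ is independent of $k$, so with probability $1-o(1)$,
$$\|Xk\|_2=(1+o(1))\,\xi\sqrt d\,\|k\|_2+o(1)=\tfrac12+o(1).$$

A vector of this length is at distance at least $\frac12-o(1)$ from $\mathbb Z^d$. For every rotation $R$ and every integer matrix $Q$, we have $Qk\in\mathbb Z^d$, and therefore
$$\|RX-Q\|_F\,\|k\|_2\ge\|RXk-Qk\|_2\ge\tfrac12-o(1).$$
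Thus $D^*\ge(\pi/16-o(1))/n^2>1/(10n^2)$, and we accept with probability $o(1)$. ∎
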